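# A Short Proof of the Contraction Theorem for the GSOR Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Jiang and Zheng [J. Comput. Math. 28 (2010), pp. 901–912] gave three conditions on the parameters $\omega>0$ and $\tau$, each of which makes the generalized successive overrelaxation (GSOR) method a contraction in a block-diagonal norm. Their setting is a nonsingular augmented linear system with symmetric positive definite leading block and preconditioner. We give a short proof of this theorem. One inequality compares a GSOR step with a single $2\times2$ matrix, and the triangle inequality bounds the norm of that matrix. The same argument gives their semi-contraction theorem for singular but consistent systems. A further determinant calculation describes the contraction and semi-contraction domains exactly, provided the off-diagonal block is nonzero.

*Mathematics subject classification:* 65F10, 65F50.

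*Key words:* GSOR method, Augmented linear system, Contraction factor, Semi-contraction factor.

## 1. Introduction

Consider the augmented linear system

$$
\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}b\\q\end{pmatrix},\tag{1.1}
$$

with $A\in\mathbb R^{m\times m}$ symmetric positive definite, $0\ne B\in\mathbb R^{m\times n}$ and $m\ge n$. The system is nonsingular if $B$ has full column rank. Otherwise it is singular, and it is consistent exactly when $q$ lies in the range $\mathcal R(B^T)$.

Such systems arise in mixed finite element methods and constrained optimization; see the survey [4]. Stationary iterations for them include the Uzawa and Arrow–Hurwicz methods [2] and the SOR-like method of Golub, Wu and Yuan [6]. Bai, Parlett and Wang [3] extended the last of these to the following two-parameter scheme, whose semi-convergence for singular systems was studied in [8].

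**Method 1.1** ([3], the GSOR method). *Fix a symmetric nonsingular matrix $Q\in\mathbb R^{n\times n}$ and real numbers $\omega,\tau\neq0$. Starting from $x^{(0)},y^{(0)}$, set, for $k=0,1,\dots$,*

$$
\begin{aligned}
x^{(k+1)}&=(1-\omega)x^{(k)}+\omega A^{-1}(b-By^{(k)}),\\
y^{(k+1)}&=y^{(k)}+\tau Q^{-1}(B^Tx^{(k+1)}+q).
\end{aligned}
$$

For positive definite $Q$, Chen, Jiang and Zheng [5, Theorem 3.1] found conditions under which every step reduces the error in the norm $(x^TAx+y^TQy)^{1/2}$. Their proof, the only one we know, takes a singular value decomposition and splits the transformed iteration matrix into a symmetric matrix and a remainder. It then maximizes an eigenvalue formula over the spectral interval $[\mu_{\min},\mu_{\max}]$ of $Q^{-1}B^TA^{-1}B$. This requires the signs of derivatives in several parameter ranges, followed by a comparison of the endpoint values in three cases.

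We show that this maximization can be avoided: the iteration contracts as soon as one $2\times2$ matrix, formed from $\mu_{\max}$, does. The proof uses no singular value decomposition, differentiation or comparison of endpoints. It also needs none of the auxiliary assumptions made during the proof in [5], namely $\tau>0$ and the lower bounds $0.125$ for $\mu_{\min}$ and $1$ for $\mu_{\max}$. We do state the hypothesis $\omega>0$ explicitly. It is used in the proof in [5] but omitted from the statement there, and the theorem is false without it (Example 4.1).

Two ingredients are borrowed. The splitting into a symmetric matrix and a remainder is that of [5], applied here to a $2\times2$ matrix. Squaring the update of $y$ and bounding its quadratic term is standard for Uzawa-type methods. It appears, for instance, in the proof of Theorem 1 of Alghunaim and Sayed [1], who obtain contraction in a different norm that depends on the step sizes. Our observation is that completing the square again after this bound produces exactly a scalar GSOR step. For related work on Euclidean norms of the classical SOR operators, computed from $2\times2$ blocks, see [7].

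Section 2 defines the two factors and proves the comparison. Section 3 proves the theorems of [5] and then determines the exact domain. Section 4 gives two examples.

## 2. Contraction and Semi-Contraction Factors

From now on $Q$ is symmetric positive definite, and $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm. Let $\mu_{\min}$ and $\mu_{\max}$ be the smallest and largest nonzero eigenvalues of $Q^{-1}B^TA^{-1}B$, and put

$$
G=\operatorname{diag}(A^{1/2},Q^{1/2}),\qquad C=A^{-1/2}BQ^{-1/2},\qquad \sigma=\|C\|.
$$

Since $C^TC$ is similar to $Q^{-1}B^TA^{-1}B$, we have $0<\mu_{\min}\le\mu_{\max}=\sigma^2$. If $\mathcal H(\omega,\tau)$ is the iteration matrix of Method 1.1, then $T=G\mathcal H(\omega,\tau)G^{-1}$ maps $(x,y)$ to $(u,v)$, where

$$
u=(1-\omega)x-\omega Cy,\qquad v=y+\tau C^Tu.\tag{2.1}
$$

The factors of [5] are defined as follows.

**Case (a): $B$ has full column rank.** The *contraction factor* is $\|T\|$.

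**Case (b): $B$ is rank-deficient.** By (2.1), $T$ is the identity on $\{0\}\times\ker C$ and leaves the orthogonal complement $\mathcal S=\mathbb R^m\times\mathcal R(C^T)$ invariant. The *semi-contraction factor* is the norm of the block that remains when this identity block is removed, that is, of the restriction of $T$ to $\mathcal S$.

In Case (a), $\mathcal S$ is the whole space. Hence in both cases the factor equals

$$
\kappa=\max\{\|Tz\|:\ z\in\mathcal S,\ \|z\|=1\}.
$$

Taking $x,y$ to be scalars and replacing $C$ by $\sigma$ in (2.1) gives the matrix

$$
T_\sigma=\begin{pmatrix}1-\omega&-\omega\sigma\\(1-\omega)\tau\sigma&1-\omega\tau\sigma^2\end{pmatrix}.
$$

**Lemma 2.1.** *If $\|T_\sigma\|<1$, then $\kappa<1$.*

*Proof.* Choose a unit vector $z=(x,y)\in\mathcal S$ with $\|Tz\|=\kappa$. Write $Tz=(u,v)$ and $w=Cy/\sigma\in\mathbb R^m$. Since $C$ is injective on $\mathcal R(C^T)$, we have $(x,w)\ne0$. From $\|C^Tu\|\le\sigma\|u\|$ we get

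$$
\|v\|^2-\|y\|^2=2\tau\sigma\,w^Tu+\tau^2\|C^Tu\|^2\le\|w+\tau\sigma u\|^2-\|w\|^2 .
$$

As $u=(1-\omega)x-\omega\sigma w$, the matrix $T_\sigma$ maps each pair $p_i=(x_i,w_i)^T$ to $(u_i,\,w_i+\tau\sigma u_i)^T$. Adding $\|u\|^2-\|x\|^2$ to both sides therefore gives

$$
\kappa^2-1\le\sum_{i=1}^m\left(\|T_\sigma p_i\|^2-\|p_i\|^2\right)<0.\qquad\square
$$

## 3. Contraction Domains

To state the conditions of [5], write

$$
t(\mu)=2-\omega-\omega\tau\mu,\qquad
F(\mu)=\omega\sqrt{(\tau\mu-1)^2+4\mu}+2|\omega+\tau-\omega\tau|\sqrt{\mu_{\max}}.
$$

**Theorem 3.1** ([5, Theorem 3.1]). *Suppose that $A$ and $Q$ are symmetric positive definite, $B$ has full column rank, and $\omega>0$. Each of the following conditions implies that the contraction factor of the GSOR method is less than one:*

*(a) $t(\mu_{\min})\le0$ and $F(\mu_{\max})<4-\omega-\omega\tau\mu_{\max}$;*

*(b) $t(\mu_{\max})\ge0$, $F(\mu_{\min})<\omega+\omega\tau\mu_{\min}$ and $F(\mu_{\max})<\omega+\omega\tau\mu_{\max}$;*

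*(c) $t(\mu_{\min})\ge0\ge t(\mu_{\max})$, $F(\mu_{\min})<\omega+\omega\tau\mu_{\min}$ and $F(\mu_{\max})<4-\omega-\omega\tau\mu_{\max}$.*

*Proof.* Put $t=t(\mu_{\max})$ and $F=F(\mu_{\max})$. Each condition implies

$$
|t|+F<2.\tag{3.1}
$$

Indeed, (b) includes $t\ge0$ and $F<2-t$, while (c) includes $t\le0$ and $F<2+t$. Under (a) we have $\omega(1-\tau\mu_{\max})\le F<2+t$, which gives $\omega<2$. Then $\omega\tau\mu_{\min}\ge2-\omega>0$, so $t\le t(\mu_{\min})\le0$, and (3.1) follows again.

Now split

$$
T_\sigma=\begin{pmatrix}1-\omega&-\omega\sigma\\-\omega\sigma&1-\omega\tau\sigma^2\end{pmatrix}+\begin{pmatrix}0&0\\(\omega+\tau-\omega\tau)\sigma&0\end{pmatrix}.
$$

The first matrix is symmetric with eigenvalues $\frac12\big(t\pm\omega\sqrt{(\tau\sigma^2-1)^2+4\sigma^2}\big)$, and the second has norm $|\omega+\tau-\omega\tau|\sigma$. Hence $\|T_\sigma\|\le\frac12(|t|+F)<1$, and Lemma 2.1 gives $\kappa<1$. $\square$

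The singular case needs no further argument.

**Theorem 3.2** ([5, Theorem 3.2]). *Suppose that $A$ and $Q$ are symmetric positive definite, $B\neq0$ is rank-deficient, and $\omega>0$. With $\mu_{\min}$ and $\mu_{\max}$ the extreme nonzero eigenvalues of $Q^{-1}B^TA^{-1}B$, each of (a)–(c) implies that the semi-contraction factor is less than one.*

*Proof.* Neither Lemma 2.1 nor the preceding proof that $\kappa<1$ uses full column rank. $\square$

This completes the proof of the two theorems of [5]. As a supplement, we show that Lemma 2.1 has a converse and leads to the exact domain.

**Theorem 3.3.** *Suppose that $A$ and $Q$ are symmetric positive definite, $B\ne0$, and $\omega,\tau\ne0$. The contraction factor, or the semi-contraction factor if $B$ is rank-deficient, is less than one if and only if*

$$
(1-\omega)^2+\Big(1-\frac{\omega}{\tau}\Big)^2+\omega^2\mu_{\max}<1.\tag{3.2}
$$

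*Proof.* Take unit vectors $\xi,\eta$ with $C\eta=\sigma\xi$ and $C^T\xi=\sigma\eta$. The orthonormal vectors $(\xi,0)$ and $(0,\eta)$ span a plane in $\mathcal S$ on which $T$ acts as $T_\sigma$. Thus $\|T_\sigma\|\le\kappa$. Together with Lemma 2.1, this shows that $\kappa<1$ if and only if $\|T_\sigma\|<1$.

Let $s_1,s_2$ be the singular values of $T_\sigma$. Then $s_1s_2=|\det T_\sigma|=|1-\omega|$, and $s_1^2+s_2^2$ is the sum of the squared entries of $T_\sigma$. Therefore

$$
\begin{aligned}
(1-s_1^2)(1-s_2^2)&=1-\omega^2\sigma^2-(1-\omega)^2\tau^2\sigma^2-(1-\omega\tau\sigma^2)^2\\
&=\tau^2\sigma^2\Big[1-(1-\omega)^2-\Big(1-\frac\omega\tau\Big)^2-\omega^2\sigma^2\Big].
\end{aligned}
$$

If $s_1,s_2<1$, this product is positive, which is (3.2). Conversely, (3.2) places $s_1$ and $s_2$ strictly on the same side of $1$. It also gives $s_1s_2=|1-\omega|<1$, so both are less than one. $\square$

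## 4. Examples

In both examples $m=n=1$ and $A=B=Q=1$, so that $\mu_{\min}=\mu_{\max}=1$.

**Example 4.1.** The hypothesis $\omega>0$ cannot be dropped from Theorem 3.1. For $\omega=-1$ and $\tau=\frac12$,

$$
t(1)=\tfrac72>0,\qquad F(1)=-\tfrac{\sqrt{17}}2<-\tfrac32=\omega+\omega\tau .
$$

Thus (b) holds. However, the upper left entry of $T$ is $2$, so $\kappa\ge2$.

The hypothesis excludes no case in which the conclusion is true. For any system (1.1), applying (2.1) to a unit vector $(x,0)$ gives $\kappa\ge|1-\omega|$, which is at least one when $\omega\le0$.

**Example 4.2.** Conditions (a)–(c) are not necessary for contraction. For $\omega=\tau=\frac12$ the left side of (3.2) equals $\frac12$, so $\kappa<1$. On the other hand, $F(1)=\frac{\sqrt{17}}4+\frac32>2$. Hence (3.1) fails, and none of (a)–(c) holds.
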